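# IDLE CONSTRAINTS AND THE SIZE OF SIMPLICIAL BRANCH-AND-BOUND TREES FOR LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Quy gave two branch-and-bound methods for linear programs with equilibrium constraints. One subdivides the dual space into simplices, and the other branches on the complementarity conditions. We compare the smallest search trees that the two methods admit and show that each can be exponentially smaller than the other. The comparison changes when the inner variational inequality is given *idle constraints*, that is, sign constraints with multiplier 1 on new variables that occur nowhere else. Suppose that the linear relaxation has a bounded feasible set. With at least $4\log_2N+3$ idle constraints and suitable subdivision points, the simplicial method reproduces the bound of any binary tree with $N$ leaves, to any positive tolerance. It uses at most $L^2N^2$ simplices, where $L$ is the total number of dual variables. The logarithmic order cannot be lowered: one problem solved by a binary tree with $p+1$ leaves needs at least $2^{\lfloor p/4^k\rfloor}$ simplices with $k$ idle constraints, under every radial subdivision rule.

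*Key words and phrases.* Equilibrium constraint, radial subdivision, complementarity branching, tree size, halfspace depth, KKM lemma.

## 1. Introduction

A linear program with equilibrium constraints (LMPEC) asks for the minimum of an affine function $f(x,y)$ over the points of a polyhedron $D$ at which $y$ solves the variational inequality

$$y\in C(x),\qquad (y'-y)^TF(x,y)\ge 0\quad\text{for all }y'\in C(x).$$

Here $F$ is affine and $C(x)$ is given by $\ell$ linear inequalities. Linear bilevel programs are a special case; see [11].

Muu and Quy [12] proposed two global methods, both branching in the space of the $\ell$ dual variables. The first combines radial subdivision of simplices [9] with a decoupling bound. The second uses a binary tree on the complementarity conditions, as is also done in bilevel programming [1]. In their experiments the first method was much the slower, and its cost grew quickly with $\ell$. We ask whether this weakness is intrinsic, and whether more dual variables must make it worse.

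Work on simplicial partitions has dealt largely with exhaustiveness and convergence [7, 9]. Tree sizes have been studied mainly in integer programming. Lower bounds appear in [5, 8]. Basu, Conforti, Di Summa and Jiang [2], extending a result of Dash, show that cutting planes simulate variable branching on 0/1 problems, and they give examples where cuts are exponentially better. Extended formulations can also shrink trees [4, 6]. In those formulations the new variables carry information about the old ones, whereas ours are constants. We know of no earlier theorem comparing the two methods of [12].

We prove the following.

- If the linear relaxation has a bounded feasible set, then $O(\log N)$ idle constraints let the simplicial method simulate any binary tree with $N$ leaves, to any positive tolerance and with polynomial overhead (Theorem 1).
- No number $o(\log N)$ suffices in general. On an explicit family, each idle constraint divides the exponent in our lower bound by only four (Theorem 2). Proposition 1 gives an upper bound whose exponent also decays geometrically.
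- On another family, $O(\ell^2)$ simplices suffice while every binary tree has $2^{\Omega(\ell)}$ leaves, for any absolute tolerance in $(0,1/2)$ (Theorem 3).

The lower bounds hold for all choices of subdivision points and branching variables. The upper bounds use the bounding procedure of [12] with subdivision points of our own choosing.

Section 2 fixes the model. Section 3 contains the simulation and Section 4 the lower bound. Section 5 completes the comparison.

## 2. Preliminaries

Let $C(x)=\{y:Ax+By+b\ge0\}$ and $F(x,y)=Px+Qy+q$. Write $s=Ax+By+b$ and

$$K=\{(x,y,\lambda):(x,y)\in D,\ s\ge0,\ \lambda\ge0,\ F(x,y)=B^T\lambda\}.$$

By the Kuhn–Tucker theorem, the LMPEC is equivalent to

$$\min\{f(x,y):(x,y,\lambda)\in K,\ \lambda^Ts=0\}.\tag{CP}$$

We assume throughout that $K$ is bounded. We put $\lambda(J)=\sum_{j\in J}\lambda_j$ and $\min\emptyset=+\infty$.

Our examples are linear programs in $\lambda\ge0$, $s\ge0$ and further variables, with the added condition $\lambda^Ts=0$. Every such problem is an LMPEC. Indeed, take $C(x)=R^\ell_+$ and let $F$ be a block of $x$. Then $s=y$, the vector $\lambda$ equals that block, and the linear constraints can be placed in $D$.

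**Idle constraints.** Add $k$ inner variables, each subject only to nonnegativity, and let the corresponding components of $F$ be identically 1. Leave everything else unchanged. The new variables vanish at every solution, and their multipliers equal 1. The dual vector is now $(\lambda,\mathbf 1)\in R^L$, where $L=\ell+k$.

**Binary trees.** Each inner node branches on an index $j$ not yet used on its path. Its *0-child* imposes $\lambda_j=0$ and its *1-child* imposes $s_j=0$. The indices are taken in a fixed order in [12]; we allow any choice. For a node $T$, let $J_0(T)$ and $J_1(T)$ be the sets of indices fixed in these two ways, and put

$$\beta(T)=\min\{f:(x,y,\lambda)\in K,\ \lambda_j=0\ (j\in J_0(T)),\ s_j=0\ (j\in J_1(T))\}.$$

The tree *proves* a number $\theta$ if $\beta(T)\ge\theta$ at every leaf. Branching on an idle index gives an infeasible child and a copy of the parent. Idle constraints therefore do not change the size of the smallest tree proving $\theta$.

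**Radial partitions.** Let $S$ be a simplex and let $\omega\in S$ be a point other than a vertex. The *carrier* of $\omega$ is the vertex set $I$ of the smallest face containing it, so $|I|\ge2$. Radial subdivision at $\omega$ gives $|I|$ children, each obtained by replacing one vertex in $I$ by $\omega$.

A *radial partition* results from the unit simplex of $R^L$ by finitely many such steps, each applied to one current member. It is a *bisection partition* if $|I|=2$ at every step. The point $\omega$ need not be a midpoint.

Let $C_S$ be the cone spanned by $S$. The decoupling relaxation of [12] requires the dual vector to lie in $C_S$ and the slack vector to be orthogonal to some point of $S$. By nonnegativity, that point may be taken to be a vertex. Since the new inner variables can be set to zero, the bound is

$$\beta(S)=\min_{v\text{ vertex of }S}\ \min\{f:(x,y,\lambda)\in K,\ (\lambda,\mathbf 1)\in C_S,\ v_js_j=0\ (j\le\ell)\}.\tag{1}$$

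A partition *proves* $\theta$ if $\beta(S)\ge\theta$ for all its members. When the simplicial algorithm stops, the discarded simplices form a radial partition that proves the incumbent value up to the tolerance.

## 3. Simulation of a binary tree by simplicial subdivision

We identify $S$ with $C_S$. Choose generators $v^1,\dots,v^L$ of this cone and write

$$(\lambda,\mathbf 1)=\sum_h\alpha_h(\lambda)v^h.$$

The coordinates $\alpha_h$ are affine functions of $\lambda$. Initially $\alpha_j=\lambda_j$ for $j\le\ell$ and $\alpha_h=1$ for $h>\ell$. Call an index $h>\ell$ *constant* if $\alpha_h$ is a positive constant. By rescaling $v^h$, we may then take $\alpha_h=1$.

Let $\Lambda$ be the projection of $K$ onto the $\lambda$-space. The *trace* of the cone is the compact set $W=\{\lambda\in\Lambda:\alpha(\lambda)\ge0\}$. A cone with empty trace is *void*. Its bound is $+\infty$, and we never subdivide it.

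For $g\ne h$ and $\tau>0$, the bisection $[g,h,\tau]$ produces two cones.

- In the first, $v^h$ becomes $v^h+\tau v^g$ and $\alpha_g$ becomes $\alpha_g-\tau\alpha_h$. The trace is $W\cap\{\alpha_g\ge\tau\alpha_h\}$.
- In the second, $v^g$ becomes $v^g+v^h/\tau$ and $\alpha_h$ becomes $\alpha_h-\alpha_g/\tau$. The trace is $W\cap\{\alpha_g\le\tau\alpha_h\}$.

Nothing else changes. Supports never shrink, so $j\in\operatorname{supp}v^j$ at all times. If $\alpha_g>\tau\alpha_h$ on $W$, the second cone is void, and we say that we *subtract* $\tau\alpha_h$ from $\alpha_g$.

The next lemma gives the three operations we need. Further void cones produced by them are not mentioned.

**Lemma 1.** *Let a cone have trace $W$, and let $\tau>0$.*

(i) (Spreading.) *If $\alpha_g>0$ on $W$, then $L-1$ bisections give a cone with trace $W$ in which the support of every generator contains $\operatorname{supp}v^g$. Of the coordinates, only $\alpha_g$ changes.*

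(ii) (Sum test.) *Let $\alpha_j=\lambda_j$ for $j\in J$, and let $g\neq h$ be constant. Then $|J|+1$ bisections give a low cone with trace $W\cap\{\lambda(J)\le\tau\}$ and a high cone with trace $W\cap\{\lambda(J)\ge\tau\}$. Only $\alpha_g$ changes in the low cone, and only $\alpha_g,\alpha_h$ change in the high cone.*

(iii) (Single test.) *Let $\alpha_j=\lambda_j$, and let $g\ne c$ be constant. Then at most two bisections give a low cone with trace $W\cap\{\lambda_j\le\tau\}$ and a high cone with trace $W\cap\{\lambda_j\ge\tau\}$. Only $\alpha_g$ changes in the low cone. In the high cone, unless it is void, only $\alpha_j,\alpha_g$ change, $g$ remains constant, and $j\in\operatorname{supp}v^c$.*

*Proof.* (i) Choose $\delta>0$ with $\delta\sum_{h\ne g}\alpha_h<\alpha_g$ on $W$. Subtract $\delta\alpha_h$ from $\alpha_g$ for each $h\neq g$.

(ii) Choose $\delta>0$ with $\delta\tau<1$ and $\delta\lambda(J)<1$ on $\Lambda$. Subtract $\delta\alpha_j$ from $\alpha_g$ for each $j\in J$, so that $\alpha_g=1-\delta\lambda(J)$. Then perform $[g,h,1-\delta\tau]$.

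(iii) Perform $[j,g,\tau]$. The second cone is the low one. In the first cone we have $j\in\operatorname{supp}v^g$ and $\alpha_g=1$. There, subtract $\alpha_c/2$ from $\alpha_g$, which adds $v^g/2$ to $v^c$. □

Now let a binary tree prove $\theta$, and let $\varepsilon>0$. By compactness there is $\eta>0$ such that, for every leaf $T$ and every point of $K$,

$$\lambda_j\le\eta\ (j\in J_0(T)),\quad s_j=0\ (j\in J_1(T))\quad\Longrightarrow\quad f\ge\theta-\varepsilon.\tag{2}$$

Reserve the index $c=L$, and call the other constant indices *spares*. A cone *represents* a node $T$ if

- $\lambda_j\le\eta$ on its trace for $j\in J_0(T)$;
- $c$ is constant and $J_1(T)\subset\operatorname{supp}v^c$;
- $\alpha_j=\lambda_j$ for every $j\le\ell$ outside $J_0(T)\cup J_1(T)$.

The initial cone represents the root. If a cone represents a leaf, spreading from $c$ gives a cone with bound at least $\theta-\varepsilon$, by (1) and (2). We call that cone *finished*.

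A single test on the branching index of $T$, with $\tau\le\eta$, gives cones representing the two children of $T$. Only the low cone loses a spare. A sum test on unfixed indices gives two cones that still represent $T$. The low one loses one spare and the high one loses two.

To save spares, we search along heavy paths in the sense of Sleator and Tarjan [13]. Testing whole groups of variables at once is an idea of Beale and Tomlin [3].

Let $|T|$ be the number of leaves in the subtree of $T$. The *heavy path* of $T$ is $T=R_1,\dots,R_{r+1}$, where $R_{i+1}$ is a child of $R_i$ with $|R_{i+1}|\ge|R_i|/2$ and $R_{r+1}$ is a leaf. For $i\le r$, let $T_i$ be the other child of $R_i$ and let $j_i$ be the branching index of $R_i$. Put $T_{r+1}=R_{r+1}$. Call $i\le r$ a *0-step* or a *1-step* according to which child $R_{i+1}$ is. Define

$$J[a,z]=\{j_i:a\le i\le z,\ i\text{ is a 0-step}\},\qquad w[a,z]=\sum_{i=a}^z|T_i|.$$

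We write Search$(T)$ for the call Search$(1,r+1)$ on the heavy path of $T$. Calls on void cones are omitted.

**ALGORITHM** Search$(a,z)$. The input is a cone representing $R_a$ such that either $z=r+1$, or $\lambda(J[a,z])>0$ on its trace $W$. The *weight* of the call is $w=w[a,z]$.

Choose $i\in[a,z]$ with $w[a,i-1]\le w/2$ and $w[i+1,z]\le w/2$. Choose $\tau\in(0,\eta]$, with $2\tau<\min_W\lambda(J[a,z])$ if $z\le r$.

a) If $J[a,i-1]\ne\emptyset$, apply the sum test to this set. Call Search$(a,i-1)$ on the high cone and continue with the low cone.

b) For each 1-step $h\in[a,i-1]$, in increasing order, apply the single test to $j_h$. The low cone represents $T_h$; call Search$(T_h)$ on it and continue with the high cone.

c) The current cone now represents $R_i$. If $i=r+1$, finish it. Otherwise apply the single test to $j_i$. Call Search$(T_i)$ on the cone representing $T_i$, and Search$(i+1,z)$ on the cone representing $R_{i+1}$.

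The last call has a valid input. Indeed, $\lambda(J[a,i])\le2\tau$ on its trace, so $\lambda(J[i+1,z])>0$ there if $z\le r$. In particular, this cone is void if $i=z$.

**Theorem 1.** *Let $K$ be bounded, let a binary tree with $N$ leaves prove $\theta$, and let $\varepsilon>0$. Add $k$ idle constraints and put $L=\ell+k$.*

(i) *If $k\ge4\log_2N+3$, some bisection partition with at most $L^2N^2$ members proves $\theta-\varepsilon$.*

(ii) *If $k\ge\ell+1$, some bisection partition with at most $(L+1)N$ members proves $\theta-\varepsilon$.*

*Proof.* (i) Run Search on the root. Along a sequence of nested calls the weight never increases. Every call has at most half the weight of its caller, except possibly Search$(T_i)$ in c). For that call $|T_i|\le|T|/2$, where $T$ is the top of the current heavy path. A nested sequence therefore has at most $1+2\log_2N$ calls.

A call can be executed if two spares are available, and each cone it passes on has lost at most two spares. Hence the $k-1\ge2+4\log_2N$ initial spares suffice. The procedure ends with every cone void or finished.

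We show by induction that a call of weight $w$ produces at most $w^2$ finished cones. Put $w_1=w[a,i-1]$, $w_2=|T_i|$ and $w_3=w[i+1,z]$. Steps a), b) and c) contribute at most

$$w_1^2+\sum_{a\le h<i}|T_h|^2+w_2^2+w_3^2\le2w_1^2+w_2^2+w_3^2\le w^2,$$

where the last inequality uses $w_1\le w_2+w_3$.

Every bisected cone is non-void, so it is an ancestor of one of the at most $N^2$ finished cones. The path to a finished cone contains at most $k$ sum tests, at most $\ell$ single tests, and one spreading. Since $L\ge4$, the number of bisections on it is at most

$$k(\ell+1)+2\ell+L-1\le L^2/4+3L-1\le L^2-1.$$

The number of members exceeds the total number of bisections by one, which gives (i).

(ii) Apply a single test with $\tau=\eta$ at each inner node, and finish the cone at each leaf. At most $\ell-1$ spares have been lost before any test, so $\ell$ spares suffice. There are at most $2(N-1)+N(L-1)$ bisections. □

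**Remark 1.** The tolerance affects the subdivision points but not these bounds on the number of simplices. Applied to the complete binary tree, part (ii) shows that $\ell+1$ idle constraints and $(2\ell+2)2^\ell$ simplices suffice for every feasible problem with bounded $K$ and every $\varepsilon>0$.

## 4. A lower bound on the number of idle constraints

Let $\ell=2p$. Split $\lambda=(\lambda',\lambda'')$ and $s=(s',s'')$ into blocks of length $p$, and consider

$$\min\ -\rho\tag{$E_p$}$$

subject to

$$\lambda\ge0,\quad\sum_j\lambda_j=1,\quad0\le s\le\mathbf 1,\quad\lambda^Ts=0,$$
$$0\le\rho\le\sum_j\lambda'_j,\qquad\rho\le s'_j\quad(j=1,\dots,p).$$

Branch on $1,\dots,p$ in turn, continuing only at the 0-child. This tree has $p+1$ leaves, and each forces $\rho=0$. It therefore proves the optimal value 0. Without complementarity the minimum is $-1$.

Add $k$ idle constraints, and write points of $R^L$ as $(\lambda',\lambda'',\mu)$. A vertex of a simplex is

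- *of the first kind* if $\lambda'\ne0$ and $\lambda''=0$;
- *of the second kind* if $\lambda'=0$ and $\lambda''\ne0$;
- *idle* if $\lambda'=\lambda''=0$;
- *mixed* otherwise.

Let $\Phi$ be the convex set of linear functions

$$\varphi(\lambda',\lambda'',\mu)=\varphi_0\sum_j\lambda'_j+\sum_{i=1}^k\varphi_i\mu_i,\qquad\varphi_0+\dots+\varphi_k=1,$$

with real coefficients of either sign. For a given simplex $S$, the *cost* $|\varphi|$ is the number of vertices of the first kind at which $\varphi>0$. The cost of a convex combination is at most the sum of the costs of its terms.

For a set $E$ of idle vertices put

$$d(E)=\min\{|\varphi|:\varphi\in\Phi,\ \varphi\le0\text{ on }E\},$$
$$d^*(E)=\min\{|\varphi|:\varphi\in\Phi,\ \varphi=0\text{ on }E\}.$$

Both numbers are finite, and $d(E)\le d^*(E)$. They are variants of Tukey's halfspace depth [14].

**Lemma 2.** *If $S$ has a vertex of the second kind and $d(E)\ge1$ for some set $E$ of idle vertices, then $\beta(S)=-1$.*

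*Proof.* No $\varphi\in\Phi$ is nonpositive both on $E$ and on all vertices of the first kind. Apply Farkas' lemma to the images of these vertices under the map $(\lambda',\lambda'',\mu)\mapsto(\sum_j\lambda'_j,\mu)$. It shows that $C_S$ contains a point $(\lambda',0,\mathbf 1)$ with $\sum_j\lambda'_j=1$. With $s'=\mathbf 1$, $s''=0$, $\rho=1$ and a vertex $v$ of the second kind, this point is feasible in (1). □

We use the Knaster–Kuratowski–Mazurkiewicz lemma [10] in the following form. Let $M_e$, $e\in I$, be closed subsets of a simplex whose vertices are indexed by $I$. If for every nonempty $J\subset I$ the face spanned by $J$ lies in $\bigcup_{e\in J}M_e$, then the sets $M_e$ have a common point.

**Lemma 3.** *Let $I\subset R^L$ be finite and nonempty, and let $\psi:I\to(0,\infty)$. For each nonempty $J\subset I$, let $\varphi^J\in\Phi$ be nonpositive on $I\setminus J$. Then there is a convex combination $\varphi$ of functions $\varphi^J$, taken over a chain of sets $J$, such that either $\varphi\le0$ on $I$, or $\varphi=\gamma\psi$ on $I$ for some $\gamma>0$.*

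*Proof.* In the unit simplex of $R^I$, assign $\varphi^J$ to the barycenter of the face $J$. Extend affinely over the barycentric subdivision. This gives a continuous map $\xi\mapsto\varphi^\xi$. Each $\varphi^\xi$ is a convex combination over a chain of subsets of $\operatorname{supp}\xi$. In particular, $\varphi^\xi(e)\le0$ whenever $\xi_e=0$.

Suppose that no $\varphi^\xi$ is nonpositive on $I$. Let $M_e$ be the closed set of those $\xi$ for which $e$ maximizes $\varphi^\xi/\psi$ over $I$. The maximum is positive, so $\xi\in M_e$ implies $\xi_e>0$. Thus the covering condition holds. At a common point of the sets $M_e$, all the ratios are equal and positive. □

For integers $t\ge1$ and $u\ge0$ put

$$\sigma_u(t)=t(1+4+\dots+4^{u-1}),\qquad\text{so that}\qquad4^ut=3\sigma_u(t)+t.$$

Call $S$ *$t$-hard* if it has at least $t$ vertices of the second kind and a set $E$ of idle vertices, possibly empty, such that

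$$d^*(E)\ge4^ut,\qquad d(E)>\sigma_u(t),\qquad u=|E|.\tag{3}$$

A set satisfying (3) is a *witness*. Note that every set $E$ of idle vertices with $d(E)\ge4^{|E|}t$ is a witness. By convention, every simplex is 0-hard.

The key fact is that the second inequality in (3) holds with room to spare when the witness is minimal. Small losses in $d(E)$ therefore do not accumulate.

**Lemma 4.** *Let $S$ be $t$-hard with $t\ge1$. If $E$ is an inclusion-minimal witness and $u=|E|$, then $d(E)\ge2\sigma_u(t)+t$.*

*Proof.* Write $\sigma=\sigma_u(t)$. If $u=0$, then $d(E)=d^*(E)\ge t$. So let $u\ge1$.

For nonempty $J\subset E$, choose $\varphi^J$ attaining $d(E\setminus J)$. By minimality, $|\varphi^J|<4^{u-|J|}t$. The sets in a chain have distinct sizes, so a convex combination over a chain has cost at most $\sigma$.

Let $\chi\in\Phi$ attain $d(E)$. Subtract a small positive multiple of $\sum_j\lambda'_j+\sum_i\mu_i$ and renormalize. This does not raise the cost, so we may assume that $\chi<0$ on $E$.

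Apply Lemma 3 with $I=E$ and $\psi=-\chi$. The first alternative would give $d(E)\le\sigma$, contrary to (3). Hence $(\varphi+\gamma\chi)/(1+\gamma)\in\Phi$ vanishes on $E$, and

$$3\sigma+t\le d^*(E)\le\sigma+d(E).\qquad\square$$

**Lemma 5.** *For $t\ge1$, every radial subdivision of a $t$-hard simplex has a $t$-hard child or two $(t-1)$-hard children.*

*Proof.* Let $E$ be a minimal witness, $u=|E|$ and $\sigma=\sigma_u(t)$. Let $\omega$ be the subdivision point and $I$ its carrier.

*Case 1: $I$ contains a mixed vertex, or an idle vertex outside $E$.* The child in which this vertex is replaced keeps $E$ and all vertices of the first and second kinds. No cost decreases, so this child is $t$-hard.

In the remaining cases, every vertex of $I\setminus E$ is of the first or second kind.

*Case 2: $|I\setminus E|\ge2$.* There is nothing to prove if $t=1$, so let $t\ge2$. Take two children in which a vertex of $I\setminus E$ is replaced. Each keeps $E$ and at least $t-1$ vertices of the second kind, and every cost falls by at most one. By Lemma 4, in each of them

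$$d^*(E)\ge4^ut-1\ge4^u(t-1),\qquad d(E)\ge2\sigma+t-1>\sigma_u(t-1).$$

Both children are $(t-1)$-hard.

*Case 3: $I\setminus E=\{v\}$.* Since $|I|\ge2$, we have $u\ge1$ and $\sigma\ge1$. The point $\omega$ is a positive multiple of $v$ plus a combination of members of $E$, so it is of the same kind as $v$.

Replace $v$ by $\omega$. Functions vanishing on $E$ keep their cost, so $d^*(E)$ is unchanged. Other costs fall by at most one, so $d(E)\ge2\sigma+t-1>\sigma$ in the child. The child is $t$-hard.

*Case 4: $I\subset E$.* Now $\omega$ is idle. All children have the same vertices of the first and second kinds as $S$, and hence the same costs. For nonempty $J\subset I$ put $E_J=(E\setminus J)\cup\{\omega\}$. This is a set of $u+1-|J|$ idle vertices of some child.

Suppose that no child is $t$-hard. If $|J|=1$, then $E_J$ and $E$ have the same linear span, so $d^*(E_J)\ge4^ut$. Therefore $d(E_J)\le\sigma$. If $|J|\ge2$, then $d(E_J)<4^{u+1-|J|}t$.

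Choose $\varphi^J$ attaining $d(E_J)$. A convex combination over a chain has cost at most $2\sigma$. It is also nonpositive at $\omega$ and on $E\setminus I$.

Apply Lemma 3 with $\psi\equiv1$. The second alternative is impossible, because $\omega$ is a positive combination of the members of $I$. Thus $\varphi\le0$ on all of $E$, and $d(E)\le2\sigma$. This contradicts Lemma 4. □

**Theorem 2.** *Let $p\ge1$ and $k\ge0$, and add $k$ idle constraints to $(E_p)$. Every radial partition that proves some $\theta>-1$ has at least*

$$2^{\lfloor p/4^k\rfloor}$$

*members.*

*Proof.* By Lemma 2, no member of the partition is $t$-hard with $t\ge1$. Use Lemma 5 and induction from the members upwards. It follows that every $t$-hard simplex occurring in the construction has at least $2^t$ members among its descendants.

Put $t=\lfloor p/4^k\rfloor$; we may assume that $t\ge1$. In the unit simplex, let $E$ consist of all $k$ idle vertices. If $\varphi\in\Phi$ is nonpositive on $E$, then $\varphi_0\ge1$, so $|\varphi|=p$. Hence $d(E)=p\ge4^kt$. There are also $p\ge t$ vertices of the second kind. The unit simplex is therefore $t$-hard. □

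**Remark 2.** Here $N=p+1$. If $k\le\gamma\log_2N$ for a fixed $\gamma<1/2$, then $2^{\Omega(p^{1-2\gamma})}$ simplices are needed to improve on the linear relaxation at all. So the number of idle constraints in Theorem 1(i) is optimal for a polynomial simulation, up to a constant factor.

The geometric decay of the exponent does occur.

**Proposition 1.** *Let $r\ge0$ be an integer, $k\ge2r+2$, $L=2p+k$ and $\varepsilon>0$. For $(E_p)$ with $k$ idle constraints, some bisection partition with at most $2^{r+1}(L+1)^{\lceil p/2^r\rceil}$ members proves $-\varepsilon$.*

*Proof.* Apply the sum test to $J=\{1,\dots,p\}$ with $\tau=\varepsilon$. The low cone has bound at least $-\varepsilon$. On the trace of the high cone, $\lambda(J)>0$.

If $|J|\ge2$, split $J$ as evenly as possible and test one half, with $\tau$ less than the minimum of $\lambda(J)$ on the trace. In each resulting cone, one of the halves has positive sum throughout the trace; take it as the new $J$. After $r$ levels we have used at most $2^r$ sum tests in all. There remain at most $2^r$ cones, each with $|J|\le\nu:=\lceil p/2^r\rceil$.

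Fix one of them, with trace $W$. Let $M$ bound all its coordinates on $W$, and choose $\tau>0$ with $\nu LM\tau<\min_W\lambda(J)$. Call a generator *bare* if its support misses $\{1,\dots,p\}$. Initially no index is *closed*. While there are a bare generator $v^h$ and an index $g\in J$ that is not closed, perform $[g,h,\tau]$. In the first cone $v^h$ is no longer bare. In the second cone, declare $g$ closed.

Coordinates never increase on the traces, and each path enters a first cone at most $L-1$ times. Hence $\lambda_g\le LM\tau$ on the trace whenever $g$ is closed. A cone in which all of $J$ is closed is therefore void. A cone with no bare generator has bound at least 0.

This stage produces at most $\binom{L+\nu}{\nu}\le(L+1)^\nu$ cones. The total is at most $2^r((L+1)^\nu+p+1)$, which gives the stated bound. □

## 5. Comparison of the two methods

It remains to show that the simplicial method can be exponentially better. We use a product of small blocks, like the disjoint triangles of [2, Theorem 2.2]. The sum tests play the part of cutting planes. Let $\ell=2p$ and consider

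$$\min\Big\{-\sum_j\lambda_j:\ \lambda,s\ge0,\ \lambda+s=\mathbf 1,\ \lambda_{2i-1}+\lambda_{2i}\le\tfrac32\ (i\le p),\ \lambda^Ts=0\Big\}.\tag{$F_p$}$$

The optimal value is $-p$.

**Theorem 3.** *Let $0<\varepsilon<1/2$, and add $p+1$ idle constraints to $(F_p)$. Every binary tree proving $-p-\varepsilon$ has at least $2^p$ leaves. Some bisection partition with at most $6p^2+3p+1$ members proves $-p-\varepsilon$.*

*Proof.* There are $2^p$ optimal solutions, and each is feasible for the relaxation at some leaf. Such a leaf fixes an index in every pair. Otherwise we could change an unfixed pair to $(1,1/2)$ and obtain the value $-p-1/2$. One fixed index determines the optimal choice in its pair, so no leaf contains two optimal solutions.

For the partition, apply the sum test to $\{2i-1,2i\}$ with $\tau=1+\varepsilon/p$ for $i=1,\dots,p$, always continuing with the low cone. Each step costs that cone one constant index, so $p+1$ of them suffice. The last low cone has bound at least $-p-\varepsilon$.

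On the trace of the $i$th high cone, $\alpha_j=\lambda_j\ge\varepsilon/p$ for $j=2i-1,2i$. Spread from these two indices in turn. Then (1) forces $s_{2i-1}=s_{2i}=0$, which is infeasible.

Each $i$ takes at most $3+2(L-1)=6p+3$ bisections, since $L=3p+1$. □

Table 1 collects the sizes of the smallest trees and partitions, for an absolute tolerance in $(0,1/2)$.

**Table 1**

| Problem | Idle constraints | Leaves of a binary tree | Simplices |
|---|---|---|---|
| $(E_p)$ | $0$ | $\le p+1$ | $\ge2^p$ |
| $(E_p)$ | $k$ | $\le p+1$ | $\ge2^{\lfloor p/4^k\rfloor}$ |
| $(E_p)$ | $2\lceil\log_2p\rceil+2$ | $\le p+1$ | $O(p^2)$ |
| $(F_p)$ | $p+1$ | $\ge2^p$ | $O(p^2)$ |

A problem with idle constraints is itself an LMPEC, so the first and last rows show that neither method polynomially simulates the other on a problem as given.

Two questions remain open. For $(E_p)$, each idle constraint divides the exponent by 4 in our lower bound and by $\sqrt2$ in our upper bound, and we do not know the true rate. We also do not know whether a rule guided only by the solutions of (1), like the rule of [12], can find partitions of the sizes obtained here.
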